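# A short proof of union support recovery in multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Obozinski, Wainwright and Jordan showed that block $\ell_1/\ell_2$ regularization recovers the union of the supports of $K$ regressions with a common Gaussian design as soon as $n/[2\psi(B^*)\log(p-s)]$ passes an explicit threshold, where $\psi$ is their sparsity-overlap function. We give a short proof of this theorem, with the same threshold. For each covariate, we hold its coefficients at their true values, fit the other relevant covariates, and correlate the covariate with the residual. A single bound on this correlation yields both the inclusion of relevant covariates and the exclusion of irrelevant ones. The function $\psi$ appears on completing a square. The argument also shows that, in the usual sparse regime, the nonzero rows need only be large compared with the regularization parameter.

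## 1 Introduction

When several responses are regressed on the same covariates, it is natural to select the covariates jointly. Consider the model

$$Y = XB^* + W, \tag{1}$$

with design $X\in\mathbb R^{n\times p}$, coefficients $B^*\in\mathbb R^{p\times K}$ and noise $W\in\mathbb R^{n\times K}$. The *support union* $S$ is the set of nonzero rows of $B^*$. It can be estimated by the set of nonzero rows of a solution of

$$\min_{B\in\mathbb R^{p\times K}} F(B),\qquad F(B):=\frac1{2n}\|Y-XB\|_F^2+\lambda_n\sum_{i=1}^p\|\beta_i\|, \tag{2}$$

where $\beta_i$ is the $i$th row of $B$.

For $K=1$ this is the Lasso, whose sample complexity under Gaussian designs was determined by Wainwright [11]. Obozinski, Wainwright and Jordan treated general $K$ in [7] and in its journal version [8]. Wang, Liang and Xing [12] adapted their technique to designs that vary across tasks. The proofs known to us all analyze a primal-dual witness.

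The difficulty for $K>1$ is that the subgradient $\widehat Z_S$ of the penalty is not a fixed sign pattern. It varies continuously with the design and the noise. In [7], an analysis of the inverse sample covariance first gives a row-wise error bound on $S$. The dual variables outside $S$ are then split into three terms, the last of which requires concentration of a random $K\times K$ matrix built from $\widehat Z_S$. This takes six lemmas, whose proofs are deferred to an appendix.

The proof given here never estimates $\widehat Z_S$. It needs no perturbation bound for an inverse covariance matrix and no separate probabilistic analysis on $S$. It uses two elementary convexity inequalities, a lower bound on one singular value, and the tail bound for the norm of a Gaussian vector.

The ingredients have precedents. Restricting the program to $S$ and regressing the other columns on $X_S$ are taken from [11, 7]. Holding one coefficient at its true value is the leave-one-out device that Javanmard and Montanari [6] used for the debiased Lasso. Completing the square around a subgradient comes from inverse problems, where it was used by Burger and Osher [2] and, for second-order estimates, by Resmerita [9]. The matrix at the center of that square is the certificate of Fuchs [5], called the linearized pre-certificate in [10]. Our contribution is to combine these ideas so that one estimate proves both halves of the theorem with the exact constant.

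Section 2 states the theorem and Section 3 proves it. Section 4 shows that the probability bound printed in [7] needs a qualification in the corner where almost every covariate is relevant.

### 1.1 Notations

For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ the $\ell_1$ norm. For matrices, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_\infty$ the largest $\ell_1$ norm of a row. Subscripts select columns of $X$ and rows of coefficient matrices. The rows of $B^*$ and $\Delta$ are $\beta_i^*$ and $\delta_i$. We set $\widehat\Sigma:=X^TX/n$, and write $u=\Omega(v)$ for $v=O(u)$.

## 2 Main result and some consequences

The setting is that of [7]. The rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. The noise $W$ is independent of $X$ and has i.i.d. $N(0,\sigma^2)$ entries. We consider sequences of problems with $n,p\to\infty$, along which $K$, $\sigma$ and the constants below stay fixed.

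(A0) **Sparsity:** $S=\{i:\beta_i^*\ne0\}$ has size $s$, with $1\le s\le p-2$.

(A1) **Bounded eigenspectrum:** $\Sigma_{SS}\succeq C_{\min}I$ with $C_{\min}>0$, and $\Sigma\preceq C_{\max}I$.

(A2) **Mutual incoherence:** $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-\gamma$ with $\gamma\in(0,1]$.

(A3) **Self incoherence:** $\|\Sigma_{SS}^{-1}\|_\infty\le D_{\max}$.

### 2.1 Statement of main result

Let $Z_S\in\mathbb R^{s\times K}$ have rows $z_i:=\beta_i^*/\|\beta_i^*\|$, and let $b^*_{\min}:=\min_{i\in S}\|\beta_i^*\|$. The sparsity-overlap function and the sample complexity parameter are

$$\psi(B^*):=\|Z_S^T\Sigma_{SS}^{-1}Z_S\|_2,\qquad \theta_{\ell_1/\ell_2}:=\frac{n}{2\psi(B^*)\log(p-s)}.$$

The trace of the $K\times K$ matrix $Z_S^T\Sigma_{SS}^{-1}Z_S$ lies between $s/C_{\max}$ and $s/C_{\min}$, so

$$\frac{s}{KC_{\max}}\le\psi(B^*)\le\frac{s}{C_{\min}}. \tag{3}$$

**Theorem 1.** *Assume (A0)–(A3). Suppose that, for some function $f(p)\to\infty$,*

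$$\lambda_n=\Theta\left(\sqrt{\frac{f(p)\log p}{n}}\right),\qquad \frac{f(p)\max\{s,\log(p-s)\}}{n}=o\big((b^*_{\min})^2\big), \tag{4}$$

*and that $\theta_{\ell_1/\ell_2}\ge(1+\nu)\,C_{\max}/\gamma^2$ for some fixed $\nu>0$. Then there is a constant $c>0$ such that, with probability $1-O(e^{-c\min\{\log p,\;n/s\}})$,*

- *(a) the program (2) has exactly one solution $\widehat B$, and*
- *(b) the set of nonzero rows of $\widehat B$ is $S$.*

**Remarks:** This is Theorem 1 of [7]. The margin $\nu$ spells out what it means there to exceed the threshold; see [7, Lemma 6] and [8, Theorem 1].

The probability printed in [7] is $1-\exp(-\Theta(\log p))$. Theorem 1 gives this whenever $n=\Omega(s\log p)$. By (3), that condition is automatic if $p-s\ge p^{\varepsilon}$ for some fixed $\varepsilon>0$, which covers both sublinear and linear sparsity. When $n=o(s\log p)$, the printed rate is false even for $\Sigma=I$, and the order $n/s$ of our exponent cannot be improved (Section 4). The probability of recovery tends to one whenever $p-s\to\infty$.

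### 2.2 Some consequences of the proof

The proof uses less than (4), and gives the following at no extra cost.

**Corollary 1.** *If $n=\Omega(s\log p)$, then (4) can be replaced in Theorem 1 by*

$$\sqrt{(\log p)/n}=o(\lambda_n)\qquad\text{and}\qquad\lambda_n=o(b^*_{\min}).$$

*With the same probability, $\max_i\|\widehat\beta_i-\beta_i^*\|=O(\lambda_n)$.*

Thus $b^*_{\min}$ need not dominate $\sqrt{s/n}$, and the term $\lambda_n s/\sqrt n$ in the error bounds of [7, 8] can be dropped. For the Lasso, sup-norm bounds valid for $s\gg\sqrt n$ were obtained by Bellec and Zhang [1].

The noise enters the proof only through its independence from $X$ and the bound $\|W\|_F=O(\sqrt n)$, so it need not be Gaussian or even random. Dossal et al. [4] studied the Lasso under noise of this kind.

## 3 Proof of Theorem 1

We abbreviate $\lambda=\lambda_n$, $b=b^*_{\min}$ and $\psi=\psi(B^*)$. Two standard Gaussian bounds are used, each valid for all $t\ge0$.

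(G1) If $\xi\sim N(0,I_m)$, then $\mathbb P[\|\xi\|>\sqrt m+t]\le e^{-t^2/2}$.

(G2) If $G\in\mathbb R^{n\times s}$ has i.i.d. $N(0,1)$ entries and $s\le n$, then each of the events $\sigma_{\min}(G)<\sqrt n-\sqrt s-t$ and $\sigma_{\max}(G)>\sqrt n+\sqrt s+t$ has probability at most $e^{-t^2/2}$ [3, Theorem II.13].

**High-level proof outline:** We attach a score $g_j$ to every covariate. Small scores imply recovery (Lemma 1). Each score is a correlation with a residual, whose size is governed by $\psi$ (Lemma 2). That residual is independent of the unexplained part of $X_j$, so (G1) bounds the score (Lemma 3).

### 3.1 Construction of the scores

For $J\subseteq S$, let $B^J$ minimize $F$ subject to $\beta_i=\beta_i^*$ for all $i\notin J$. Define

$$R^J:=Y-XB^J,\qquad g_j:=\frac1n\big\|X_j^TR^{S\setminus\{j\}}\big\|\quad(j=1,\dots,p).$$

If $\Delta$ is supported on the rows in $J$, the residual of $B^*+\Delta$ is $W-X_J\Delta_J$. When $n\ge s$, the matrix $X_J$ has full column rank almost surely. Hence $B^J$ is unique and *$R^J$ is a function of $(X_J,W)$ alone*. Optimality in the free rows gives

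$$\frac{X_i^TR^J}{n\lambda}\ \text{ is a subgradient of }\|\cdot\|\text{ at }\beta_i^J\qquad(i\in J). \tag{5}$$

In particular, these vectors have norm at most one.

The first two lemmas are deterministic. Both assume that $\widehat\Sigma_{SS}\succeq\kappa^2\Sigma_{SS}$ for some $\kappa>0$, and we put $\mu:=\kappa^2C_{\min}$.

**Lemma 1.** *(i) For $j\in S$, we have $\|\beta_j^S-\beta_j^*\|\le2(\lambda+g_j)/\mu$. (ii) If $g_j<\lambda$ for all $j\notin S$, then $B^S$ is the unique solution of (2).*

*Proof.* For any $\Delta\in\mathbb R^{p\times K}$, expanding the square gives

$$F(B^J+\Delta)-F(B^J)=\frac{\|X\Delta\|_F^2}{2n}+\sum_{i=1}^p\Big(\lambda\|\beta_i^J+\delta_i\|-\lambda\|\beta_i^J\|-\frac1n\langle X_i^TR^J,\delta_i\rangle\Big).$$

By (5), the summands with $i\in J$ are nonnegative.

(i) Take $J=S\setminus\{j\}$ and $\Delta=B^S-B^J$. Then $\Delta$ is supported on $S$, and $\delta_j=\beta_j^S-\beta_j^*$. The left side is at most zero, while the right side is at least $\frac\mu2\|\delta_j\|^2-(\lambda+g_j)\|\delta_j\|$.

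(ii) Take $J=S$. The right side is at least $\|X\Delta\|_F^2/(2n)+\sum_{j\notin S}(\lambda-g_j)\|\delta_j\|$. This is positive for $\Delta\ne0$, because $X_S$ has full column rank. ∎

**Lemma 2.** *For every $J\subseteq S$,*

$$\|R^J\|_2\le\frac\lambda\kappa\sqrt{n\psi}+\frac\lambda\mu\sqrt{\frac{ns\lambda}{b}}+\|W\|_F.$$

*Proof.* Since $R^\emptyset=W$, we may assume $J\neq\emptyset$. Let $Q_J:=X_J\widehat\Sigma_{JJ}^{-1}Z_J$, so that $X_J^TQ_J=nZ_J$. For $\Delta$ supported on $J$, completing the square gives

$$F(B^*+\Delta)=\frac1{2n}\|W-X_J\Delta_J-\lambda Q_J\|_F^2+\lambda\sum_{i\in J}d_i+\text{const}, \tag{6}$$

where $d_i:=\|\beta_i^*+\delta_i\|-\|\beta_i^*\|-\langle z_i,\delta_i\rangle$ and the constant does not depend on $\Delta$. We have $0\le d_i\le\|\delta_i\|^2/(2b)$. The lower bound is convexity, and the upper bound follows from

$$\|\beta_i^*+\delta_i\|\le\frac{\|\beta_i^*\|^2+\|\beta_i^*+\delta_i\|^2}{2\|\beta_i^*\|}=\|\beta_i^*\|+\langle z_i,\delta_i\rangle+\frac{\|\delta_i\|^2}{2\|\beta_i^*\|}.$$

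Compare the minimizer of (6) with the choice $\Delta_J=-\lambda\widehat\Sigma_{JJ}^{-1}Z_J$, which satisfies $X_J\Delta_J=-\lambda Q_J$ and $\|\Delta_J\|_F\le\lambda\sqrt s/\mu$. We obtain

$$\|R^J-\lambda Q_J\|_F^2\le\|W\|_F^2+\frac{ns\lambda^3}{\mu^2b}.$$

Finally, $X_J^TQ_S=nZ_J$, so $Q_J$ is the orthogonal projection of $Q_S$ onto the range of $X_J$. Hence

$$\|Q_J\|_2^2\le\|Q_S\|_2^2=n\|Z_S^T\widehat\Sigma_{SS}^{-1}Z_S\|_2\le n\psi/\kappa^2,$$

and the triangle inequality finishes the proof. ∎

Now fix any $j\in\{1,\dots,p\}$ and let $J=S\setminus\{j\}$. Gaussian regression gives

$$X_j=X_Ja_j+E_j,\qquad a_j:=\Sigma_{JJ}^{-1}\Sigma_{Jj},$$

where $E_j\sim N(0,\tau_j^2I_n)$ is independent of $(X_J,W)$, and $\tau_j^2\le\Sigma_{jj}\le C_{\max}$.

**Lemma 3.** *With probability at least $1-e^{-t^2/2}$,*

$$g_j\le\lambda\|a_j\|_1+\frac{\sqrt{C_{\max}}}{n}\,\|R^J\|_2\,(\sqrt K+t).$$

*Proof.* By (5), $\|a_j^TX_J^TR^J\|\le n\lambda\|a_j\|_1$. Given $(X_J,W)$, the vector $(R^J)^TE_j$ is distributed as $\tau_j\big((R^J)^TR^J\big)^{1/2}\xi$ with $\xi\sim N(0,I_K)$. Apply (G1) to $\xi$. ∎

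### 3.2 Recovery of the support

**Scaling:** Put

$$L:=\min\Big\{\log p,\ \frac{\gamma^2n}{2(1+\nu)C_{\max}\psi}\Big\}.$$

The threshold condition gives $L\ge\log(p-s)$. By (3), $L=\Theta(\min\{\log p,n/s\})$ and $s/n\le K/(2L)$. We show that the probability of failure is $O(e^{-cL})$, with $c$ depending only on $\nu$ and $K$. We may assume $L\to\infty$, since this holds along any subsequence on which $e^{cL}\,\mathbb P[\text{failure}]\to\infty$. In particular $s/n\to0$.

The only consequences of (4) that we need are

$$\sqrt{(\log p)/n}=o(\lambda)\qquad\text{and}\qquad\lambda\sqrt{(\log p)/L}=o(b). \tag{7}$$

The first is immediate. The second follows from $(\log p)^2/L=O(\max\{s,\log(p-s)\})$. This last bound holds for $s\le p/2$ because $L\ge\log(p-s)\ge\log(p/2)$, and for $s>p/2$ because $(\log p)^2=O(s)$.

**A common bound on the scores:** Fix $\kappa\in(0,1)$ with $\kappa^2>(2+\nu)/(2+2\nu)$. Apply (G2) to $X_S\Sigma_{SS}^{-1/2}$ and (G1) to the entries of $W$. The event

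$$\mathcal E:=\Big\{\widehat\Sigma_{SS}\succeq\kappa^2\Sigma_{SS},\quad\|W\|_F\le\sigma(\sqrt K+1)\sqrt n\Big\}$$

then fails with probability at most $2e^{-(1-\kappa)^2n/4}$ for large $n$. This is $O(e^{-cL})$, since $n\ge2L/K$.

In Lemma 2, the second term is negligible against the first, because $s=O(\psi)$ and $\lambda=o(b)$. So on $\mathcal E$, uniformly in $J$,

$$\frac{\sqrt{C_{\max}}}{n}\|R^J\|_2\le(1+o(1))\frac\lambda\kappa\sqrt{\frac{C_{\max}\psi}{n}}+O(n^{-1/2})\le\frac{(1+o(1))\,\gamma\lambda}{\kappa\sqrt{(2+2\nu)L}}.$$

The last step uses the definition of $L$ and $n^{-1/2}=o(\lambda/\sqrt L)$, which follows from (7). By Lemma 3, for each $j$ the bound

$$\frac{g_j}{\lambda}\le\|a_j\|_1+(1+o(1))\,\frac{\gamma\,(\sqrt K+t)}{\kappa\sqrt{(2+2\nu)L}} \tag{8}$$

holds on $\mathcal E$ outside an event of probability at most $e^{-t^2/2}$. The $o(1)$ is deterministic and does not depend on $j$ or $t$.

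**Inclusion of the relevant covariates:** For $j\in S$, take $t=2\sqrt{\log p}$. The exceptional events have total probability at most $1/p$. By block inversion, row $j$ of $\Sigma_{SS}^{-1}$ is $\tau_j^{-2}(1,-a_j^T)$ up to ordering, so (A3) gives $\|a_j\|_1\le C_{\max}D_{\max}$. Lemma 1(i), (8) and (7) now yield

$$\max_{j\in S}\|\beta_j^S-\beta_j^*\|=O\big(\lambda\sqrt{(\log p)/L}\big)=o(b). \tag{9}$$

For large $n$, the set of nonzero rows of $B^S$ is therefore exactly $S$.

**Exclusion of the irrelevant covariates:** For $j\notin S$, take $t=\sqrt{(2+\nu)L}$. The exceptional events have total probability at most $(p-s)e^{-(1+\nu/2)L}\le e^{-\nu L/2}$. By (A2), $\|a_j\|_1\le1-\gamma$. So (8) and the choice of $\kappa$ give, for large $n$,

$$\max_{j\notin S}\frac{g_j}\lambda\le1-\gamma+\frac\gamma\kappa\sqrt{\frac{2+\nu}{2+2\nu}}+o(1)<1.$$

By Lemma 1(ii), $B^S$ is the unique solution of (2). This proves Theorem 1. ∎

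Under the hypotheses of Corollary 1 we have $L=\Theta(\log p)$. Hence (7) holds, the same proof applies, and (9) is the stated error bound. ∎

## 4 Sharpness of the probability bound

This section justifies the remark after Theorem 1 and plays no part in its proof. Take $K=1$, $\Sigma=I_p$ and $n\ge s\ge2$, with arbitrary $\lambda>0$ and arbitrary nonzero coefficients on $S$. Fix $j\notin S$. Recovery requires that $B^S$ have no zero entry in $S$ and that it solve (2). The latter forces $|X_j^TR^S|\le n\lambda$.

By (G2), $\|X_S\|_2\le3\sqrt n$ with probability at least $1/2$. Condition on a pair $(X_S,W)$ with this property. If $B^S$ has a zero entry in $S$, recovery fails. Otherwise (5) gives

$$n\lambda\sqrt s=\|X_S^TR^S\|\le3\sqrt n\,\|R^S\|,$$

so $X_j^TR^S$ is a centered Gaussian with standard deviation at least $\lambda\sqrt{ns}/3$. Thus, with $\xi\sim N(0,1)$ and a universal constant $C$,

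$$\mathbb P[\text{failure}]\ge\tfrac12\,\mathbb P\big[|\xi|>3\sqrt{n/s}\big]\ge e^{-Cn/s}.$$

A failure probability $\exp(-\Theta(\log p))$ is therefore impossible when $n=o(s\log p)$. This regime is compatible with the threshold condition: take $p-s=\lceil\log p\rceil$ and $n=\lceil4s\log(p-s)\rceil$.

## 5 Discussion

The proof gives the sparsity-overlap function a direct meaning. Up to errors too small to affect the scores, the residual of the fit on $S$ is $\lambda Q_S$, whose spectral norm is about $\lambda\sqrt{n\psi}$. Above the threshold, none of the $p-s$ irrelevant covariates correlates strongly enough with this residual to enter the model. The two incoherence assumptions also turn out to play the same role: both bound $\|a_j\|_1$, with (A2) acting outside $S$ and (A3) inside it.

We have not addressed the further results of [8], such as failure below a lower threshold. It would also be interesting to treat non-Gaussian designs, for which $E_j$ is only uncorrelated with $X_J$.
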